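# Minimax Rates for Wasserstein Distributionally Robust Policy Evaluation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy assessed on logged bandit data may be deployed after both the contexts and the costs have shifted. Wasserstein distributionally robust optimization (DRO) guards against this by reporting the worst policy value over two transport balls. Existing guarantees for estimating this value are built from confidence intervals for individual context-action pairs, and they do not determine how accurately it can be estimated. We find the minimax error under uniform coverage, up to universal constants. The result holds for every finite context set, every context radius, every confidence level of at least $15/16$, and every outcome set and cost radius satisfying a mild nondegeneracy condition. The rate is the sum of the non-robust rate, a term caused by cost shift, and a term caused by context shift that is given by an explicit neighborhood count. The usual plug-in estimator does not attain this rate in general. We construct a debiased estimator that does, and derive guarantees for policy learning.

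## 1 Introduction

In an offline contextual bandit problem, a learner receives a log of contexts, actions and costs. Off-policy evaluation (OPE) asks for the expected cost of a new policy, and off-policy learning (OPL) asks for a policy whose cost is small. When the environment does not change, the minimax theory of OPE is well developed (Li et al., 2015; Wang et al., 2017; Ma et al., 2022).

When the environment may change, the expected cost can be replaced by its worst case over an uncertainty set. Si et al. (2020) and Kallus et al. (2022) use a Kullback-Leibler (KL) ball, and Mu et al. (2022) use separate KL balls for contexts and costs. Shen et al. (2024) replace these two balls by Wasserstein balls. Suppose there are $S$ contexts, an action set $\mathcal A$ and an outcome set $\Xi$, and that every context-action pair has probability at least $\mu$. Their Theorem 3.2 shows that, with $n$ samples and probability $1-\delta$, the plug-in estimator has error
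$$
\mathcal O\left(\sqrt{\frac{|\Xi|+\log(S|\mathcal A|/\delta)}{n\mu}}\right),\qquad\text{provided } n\ge \frac{2\log(4S|\mathcal A|/\delta)}{\mu^2}. \tag{1.1}
$$

The strongest later result known to us is due to Luong et al. (2026). They remove $|\Xi|$ from (1.1) by observing that the dual integrands are ordered. Using pessimism, they also replace $\mu^{-1/2}$ by a single-policy coverage coefficient $C^\star_{\rm rob}$. This gives OPL regret $\mathcal O(C^\star_{\rm rob}\sqrt{\log(S|\mathcal A|/\delta)/n})$, which they show to be unimprovable on a particular family of learning problems. Their results do not determine the optimal error for evaluation, nor how it depends on the two radii and on a given geometry.

The robust value is not a smooth function of the data distribution. For such functionals, polynomial approximation can improve on plug-in estimation, and moment matching gives lower bounds (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). The closest example to our setting is estimation of the $L_1$ distance (Jiao et al., 2018). Chebyshev polynomials were also used in non-robust OPE by Ma et al. (2022). We borrow this strategy. Two obstacles arise: the robust cost is the value of a linear program over an arbitrary outcome set, and its estimation errors pass through a second adversary acting on the contexts.

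In this paper, we determine the minimax OPE error in the model of Shen et al. (2024). We first write the robust cost as a weighted sum of one-dimensional hinge functions and correct the bias of each. We then bound the amplification of errors by the context adversary, one distance scale at a time. The resulting upper bound (Theorem 4.1) is matched by a lower bound for the same geometry and radii (Theorem 4.2). It needs only $n\gtrsim\mu^{-1}\log(S|\mathcal A|/\delta)$ samples. We also show that the plug-in estimator can be worse by a factor of order $\sqrt{\log S}$, and we extend the upper bound to OPL.

## 2 Problem definition and preliminaries

Let $\mathcal X$, $\mathcal A$ and $\Xi$ be known finite sets, with $S=|\mathcal X|\ge2$ and $|\mathcal A|\ge 2$. The data are $n$ i.i.d. triples $(X_i,A_i,\xi_i)$, where $X_i\sim p$, $A_i\sim\pi_0(\cdot|X_i)$ and $\xi_i\sim P_{X_i,A_i}$. The cost incurred is $y_{X_i,A_i}(\xi_i)$.

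**Assumption 2.1.** The functions $y_{x,a}:\Xi\to[0,1]$ are known. For all $(x,a)$, we have $p(x)\ge\mu_x>0$ and $\pi_0(a|x)\ge\mu_\pi>0$.

These are the assumptions of Shen et al. (2024) with $Y_{\max}=1$. All our bounds scale linearly in $Y_{\max}$. Throughout, $\mu=\mu_x\mu_\pi$, $\delta\in(0,1/16]$, and
$$
n\mu\ge 8\log(4S|\mathcal A|/\delta). \tag{2.1}
$$
Since $\mu\le1/4$, the sample size condition in (1.1) implies (2.1). The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants. We write $Pf$ for the mean of $f$ under $P$.

Both $\mathcal X$ and $\Xi$ carry a transport cost $c$ that is symmetric, zero on the diagonal and positive elsewhere, such as $c(u,v)=\|u-v\|^2$. Let $\mathcal U(\epsilon;P)$ be the set of distributions that can be coupled with $P$ at expected cost at most $\epsilon>0$. Linear programming duality gives
$$
\Phi_\epsilon(P,f):=\max_{Q\in\mathcal U(\epsilon;P)}Qf=\min_{\lambda\ge0}\{\epsilon\lambda+Pf_\lambda\},\qquad f_\lambda(\xi)=\max_\zeta\{f(\zeta)-\lambda c(\xi,\zeta)\}. \tag{2.2}
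$$
For radii $\epsilon_x,\epsilon_c>0$, the robust value of a policy $\pi$ is
$$
V(\pi)=\Phi_{\epsilon_x}(p,l_\pi),\qquad l_\pi(x)=\sum_a\pi(a|x)m(x,a),\qquad m(x,a)=\Phi_{\epsilon_c}(P_{x,a},y_{x,a}).
$$

Each of the two shifts enters the rate through one quantity. For $q\in(0,1)$, write $\bar q=\min\{q,1-q\}$.

**Definition 2.2.** The *cost shift index* is
$$
\rho=\max\{\bar q:\ q=\epsilon_c/c(\xi,\zeta),\ \ \xi,\zeta\in\Xi,\ \ c(\xi,\zeta)>\epsilon_c\},
$$
with $\rho=0$ if there is no such pair. For an integer $j\ge1$, let
$$
\kappa_j=\max_{J\subset\mathcal X,\ |J|\le j}\ \big|\{z\in\mathcal X\setminus J:\ c(x,z)\le j\epsilon_x\text{ for some }x\in J\}\big|.
$$
For $t\ge1$, the *context shift index* is
$$
\Gamma(t)=\max_{j:\ \kappa_j\ge1}\frac{\sqrt{t+\log\kappa_j}}{j}.
$$

The adversary can afford to move mass of order $1/j$ at unit cost $j\epsilon_x$. The number $\kappa_j$ counts its possible destinations when the nominal mass is concentrated on $j$ contexts.

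We always have $\rho\le1/2$ and $\Gamma(t)\le\sqrt{t+\log S}$. We also use
$$
\omega=\min\Big\{1,\ \epsilon_x\big/\min_{x\ne z}c(x,z)\Big\},
$$
which bounds the total context mass that can be moved. Taking $j=\lceil 1/\omega\rceil$ shows that $\Gamma(t)\ge\omega/2$.

Define
$$
B(t)=\sqrt{\frac{t}{n\mu_\pi}}+\min\left\{\rho,\ \sqrt{\frac{\rho S}{n\mu_\pi\log(e+S/t)}}\right\},\qquad R(t)=B(t)+\frac{\Gamma(t)}{\sqrt{n\mu}}. \tag{2.3}
$$
We will show that the minimax error is of order $R(\log(1/\delta))$.

Our starting point is a rewriting of (2.2). Fix $f:\Xi\to[0,1]$. Let $d_\lambda(\xi)$ be minus the right derivative of $f_\lambda(\xi)$ in $\lambda$. Put
$$
D_\lambda=\max_\xi d_\lambda(\xi),\qquad \bar\lambda=\inf\{\lambda\ge0:D_\lambda\le\epsilon_c\}.
$$
For $\lambda<\bar\lambda$, put $h_\lambda=d_\lambda/D_\lambda$ and $q_\lambda=\epsilon_c/D_\lambda$. None of these objects depends on $P$.

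**Lemma 2.3.** The functions $h_\lambda$ take values in $[0,1]$, and for every distribution $P$ on $\Xi$,
$$
\Phi_{\epsilon_c}(P,f)=Pf_{\bar\lambda}+\int_0^{\bar\lambda}D_\lambda\min\{Ph_\lambda,q_\lambda\}\,d\lambda. \tag{2.4}
$$
Moreover,
$$
\int_0^{\bar\lambda}D_\lambda\sqrt{\bar q_\lambda}\,d\lambda\le4\sqrt\rho,\qquad \int_0^{\bar\lambda}D_\lambda\bar q_\lambda\,d\lambda\le3\rho. \tag{2.5}
$$

See Appendix B.1 for the proof.

## 3 Plug-in Wasserstein DRO for policy evaluation

Let $\hat p$ and $\hat P_{x,a}$ be the empirical distributions, with $\hat P_{x,a}$ arbitrary for unobserved pairs. Substituting them for $p$ and $P_{x,a}$ gives $\hat m$, $\hat l_\pi$ and $\hat V(\pi)$. This is the estimator in (1.1).

**Theorem 3.1.** Let Assumption 2.1 and (2.1) hold, and let $t=\log(1/\delta)$.

i) For any policy $\pi$, with probability at least $1-\delta$,
$$
|\hat V(\pi)-V(\pi)|\lesssim\sqrt{\frac t{n\mu_\pi}}+\min\left\{\rho,\sqrt{\frac{\rho S}{n\mu_\pi}}\right\}+\frac{\Gamma(t)}{\sqrt{n\mu}}.
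$$

ii) Suppose that $\omega\le1/80$ and $\rho n\mu_\pi\ge CS$ for a sufficiently large $C$. For any deterministic $\pi$, there is an instance satisfying Assumption 2.1 on which, with probability at least $1-\delta-e^{-S/200}$,
$$
V(\pi)-\hat V(\pi)\ge\frac1{160}\sqrt{\frac{\rho S}{n\mu_\pi}}.
$$

The proof is in Appendix A.3. By (2.2), the robust cost is concave in the nominal distribution. Every $\hat m(x,a)$ therefore has nonpositive bias, and averaging over contexts does not cancel it. The error in part ii) is in the unsafe direction, since the worst-case cost is understated.

## 4 Debiased Wasserstein DRO for policy evaluation

Polynomials of a mean can be estimated without bias. For $z\in\mathbb R^N$, let $u_k(z)$ be the average of $\prod_{i\in I}z_i$ over all $k$-element subsets $I$ of $\{1,\dots,N\}$. For a polynomial $r(\theta)=\sum_k r_k\theta^k$ of degree at most $N$, set
$$
U[r](z)=\sum_kr_ku_k(z).
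$$
If the $z_i$ are i.i.d. with mean $\theta$, then $\mathbb E\,U[r](z)=r(\theta)$. Let $r_{q,K}$ be the best uniform approximation of $\min\{\theta,q\}$ on $[0,1]$ by a polynomial of degree at most $K$.

**Algorithm 1** (Debiased policy evaluation with parameter $t\ge1$).

1. Set $L=\log(e+S/t)$. If some pair $(x,a)$ has fewer than $L$ observations, return $0$.
2. For each pair $(x,a)$, with outcomes $\xi_1,\dots,\xi_N$, let $K$ be the least element of $\{1,2,4,\dots\}$ with $K\ge\sqrt{NL}/20$. Take $f=y_{x,a}$ in Lemma 2.3 and compute
$$
\tilde m(x,a)=\hat P_{x,a}f_{\bar\lambda}+\int_0^{\bar\lambda}D_\lambda\,U[r_{q_\lambda,K}]\big(h_\lambda(\xi_1),\dots,h_\lambda(\xi_N)\big)\,d\lambda.
$$
3. Return
$$
\tilde V(\pi)=\hat V(\pi)+\sum_{x,a}\hat p(x)\pi(a|x)\big(\tilde m(x,a)-\hat m(x,a)\big).
$$

The integrand in step 2 is a step function with at most $|\Xi|^2$ pieces, so the integral is a finite sum. The algorithm does not use $p$, $\pi_0$, $\mu_x$ or $\mu_\pi$. The correction is added outside the context DRO problem because $\tilde m$ can be much noisier than $\hat m$. Its noise averages out under $\hat p$, whereas an adversary could exploit it.

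**Theorem 4.1.** Let Assumption 2.1 and (2.1) hold, and run Algorithm 1 with $t=\log(1/\delta)$. For any policy $\pi$, with probability at least $1-\delta$,
$$
|\tilde V(\pi)-V(\pi)|\le C\left(\sqrt{\frac{t}{n\mu_\pi}}+\min\left\{\rho,\sqrt{\frac{\rho S}{n\mu_\pi\log(e+S/t)}}\right\}+\frac{\Gamma(t)}{\sqrt{n\mu_x\mu_\pi}}\right)=CR(t).
$$

**Theorem 4.2.** Fix any $\mathcal X,\mathcal A,\Xi$, transport costs and radii such that $\max_{\xi,\zeta}c(\xi,\zeta)\ge2\epsilon_c$. Let $\mu_x\le1/(2S)$ and $\mu_\pi\le1/|\mathcal A|$, let (2.1) hold, and let $t=\log(1/\delta)$. For any deterministic policy $\pi$, there are $y$, $p$ and $\pi_0$ satisfying Assumption 2.1 with the following property. For every estimator $T$, even one that knows $p$ and $\pi_0$, there are outcome distributions $P_{x,a}$ under which
$$
\mathbb P\big(|T-V(\pi)|\ge R(t)/C\big)>\delta.
$$

The proofs are in Appendices A.1 and A.2. Together, the two theorems identify the minimax error.

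Two conditions in Theorem 4.2 keep a factor of two away from degenerate cases. If $\epsilon_c\ge\max_{\xi,\zeta} c(\xi,\zeta)$, then $m(x,a)=\max_\xi y_{x,a}(\xi)$ is known without data. If $\mu_x=1/S$, then $p$ must be uniform.

We always have $R(t)\lesssim\sqrt{\log(S/\delta)/(n\mu)}$, which improves (1.1). To compare with Luong et al. (2026), fix $\delta$, let $p$ be uniform, and let $\pi$ select actions of propensity $\mu_\pi$. Their bound for policy values (Proposition 2 there) and Theorem 4.1 give, respectively, errors of order at most
$$
\sqrt{\frac{S}{n\mu_\pi}}\sqrt{\log(S|\mathcal A|)}\qquad\text{and}\qquad\sqrt{\frac{S}{n\mu_\pi}}\left(\frac1{\sqrt S}+\sqrt{\frac{\rho}{\log S}}+\Gamma(t)\right).
$$
The second expression is never of larger order. It is smaller by a factor of order at least $\log S$ when $\Gamma(t)\lesssim1/\sqrt{\log S}$, and at least $\sqrt{S\log S}$ when both radii are small enough. On the other hand, their results apply without uniform action coverage, and ours do not.

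When $\rho\asymp1$, $\delta$ is fixed and $\Gamma(t)\lesssim1/\sqrt{\log S}$, Theorem 3.1 ii) shows that the plug-in estimator loses a factor of order $\sqrt{\log S}$. A sharper analysis of that estimator therefore cannot give Theorem 4.1.

## 5 Debiased Wasserstein DRO for policy learning

Let $\Pi$ be a finite class of possibly stochastic policies. Write $V^*=\min_{\pi\in\Pi}V(\pi)$, and let $\tilde\pi$ minimize $\tilde V$ over $\Pi$.

**Theorem 5.1.** Let Assumption 2.1 and (2.1) hold.

i) Run Algorithm 1 with $t_\Pi=\log(|\Pi|/\delta)$, and let $t'=\log(\min\{|\Pi|,|\mathcal A|\}/\delta)$. With probability at least $1-\delta$,
$$
|\tilde V(\tilde\pi)-V^*|+\big(V(\tilde\pi)-V^*\big)\lesssim B(t_\Pi)+\frac{\Gamma(t')}{\sqrt{n\mu}}.
$$

ii) Under the conditions of Theorem 4.2, let $\Pi$ consist of two deterministic policies that disagree at every context. For every learner with output in $\Pi$, there is an instance on which its regret is at least $R(\log(1/\delta))/C$ with probability greater than $\delta$.

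The proof is in Appendix C. Part ii) matches part i) for the comparison of two treatments. We do not claim that the dependence on $|\Pi|$ is optimal for every class.

Part i) also covers unrestricted learning. The function $\Phi_{\epsilon_x}(p,\cdot)$ is monotone, so some deterministic policy is optimal among all policies, and we may take $\log|\Pi|=S\log|\mathcal A|$.

## 6 Rates for categorical and binned contexts

Suppose first that all distinct contexts are equally far apart, as with one-hot encoding. Then $\kappa_j=S-1$ for $j\ge1/\omega$, and $\kappa_j=0$ otherwise. Hence $\Gamma(t)\asymp\omega\sqrt{t+\log S}$. For fixed $\delta$, $\rho\asymp1$ and $\mu_x=1/(2S)$, the minimax error is of order
$$
\sqrt{\frac S{n\mu_\pi}}\left(\frac1{\sqrt{\log S}}+\omega\sqrt{\log S}\right).
$$
Robustness to context shift thus has no effect on the rate until the adversary can move mass of order $1/\log S$.

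Next, let $\mathcal X=\{1,\dots,k\}^d$ with squared Euclidean cost, as when $d$ covariates are binned. Then $\kappa_j\ge1$ exactly when $j\epsilon_x\ge1$. In that case, (B.3) below and counting lattice points in a cube give
$$
\min\{j,S/2\}\le\kappa_j\le\min\{S,\ j(3\sqrt{j\epsilon_x})^d\}.
$$
Also $\kappa_1+1\ge\min\{S,(\epsilon_x/d)^{d/2}\}$. Up to constants depending on $d$, it follows that $\Gamma(t)$ equals
$$
\min\{1,\epsilon_x\}\sqrt{t+\log\min\{S,\ \epsilon_x+1/\epsilon_x\}}.
$$
For $\epsilon_x=1$ and fixed $d$, the minimax error is therefore of order $\sqrt{t/(n\mu)}$. Categorical contexts with $\omega=1$ give $\sqrt{(t+\log S)/(n\mu)}$.

## 7 Conclusion

We determined the minimax error of Wasserstein robust policy evaluation under uniform coverage, including its dependence on both radii, both geometries and the confidence level. Cost shift creates a bias that polynomial approximation reduces optimally. Context shift amplifies estimation errors by an amount that a neighborhood count describes up to constants. We leave open the optimal rate for each fixed logging distribution and the regime in which (2.1) fails.

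# Appendix

We write $M=n\mu_\pi$. A random variable $Z$ has *variance proxy* $v$ if $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2v/2}$ for all real $s$. In that case $\mathbb P(|Z-\mathbb EZ|>u\sqrt{2v})\le2e^{-u^2}$.

## A Proofs for Off-Policy Evaluation

### A.1 Proof of Theorem 4.1

We use three lemmas, proved in Appendix B. The first two concern one context-action pair with $N$ i.i.d. outcomes.

**Lemma A.1.** We have $|\mathbb E\hat m-m|\le\min\{3\rho,4\sqrt{\rho/N}\}\le3/\sqrt N$, and $\hat m$ has variance proxy $1/(4N)$. Consequently, $\mathbb P(|\hat m-m|>4u/\sqrt N)\le2e^{-u^2}$ for $u\ge1$.

A tail bound of this form, with better constants, is due to Luong et al. (2026). We also need the dependence of the bias on $\rho$.

**Lemma A.2.** If $1\le L\le N$, then
$$
|\mathbb E\tilde m-m|\lesssim\min\big\{\rho,\sqrt{\rho/(NL)}\big\},
$$
and $\tilde m$ has variance proxy $C(1+\rho e^{L/2})/N$.

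**Lemma A.3.** Let $E(x)$, $x\in\mathcal X$, be nonnegative random variables with $\mathbb P(E(x)>\sigma u)\le be^{-u^2}$ for all $u\ge1$. Fix a distribution $P$ on $\mathcal X$ and $t\ge1$. With probability at least $1-4be^{-t}$, every function $g$ with $|g|\le E$ satisfies
$$
\max_{Q\in\mathcal U(\epsilon_x;P)}|Qg-Pg|\le16\sigma\Gamma(t).
$$

**Proof of Theorem 4.1.** Let $N_{x,a}$ be the number of observations of $(x,a)$. Let $\mathcal E$ be the event that every $N_{x,a}$ lies between half and twice its mean. Chernoff's bounds and (2.1) give
$$
\mathbb P(\mathcal E^c)\le2S|\mathcal A|e^{-n\mu/8}\le\delta/2.
$$
On $\mathcal E$,
$$
N_{x,a}\ge n\mu/2\ge L,\qquad p/2\le\hat p\le2p,\qquad \hat p(x)/N_{x,a}\le4/M. \tag{A.1}
$$

Put $g_\pi=\hat l_\pi-l_\pi$. On $\mathcal E$ we have $\tilde V(\pi)-V(\pi)=T_1+T_2+T_3$, where
$$
\begin{aligned}
T_1&=\Phi_{\epsilon_x}(\hat p,l_\pi)-\Phi_{\epsilon_x}(p,l_\pi),\\
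T_2&=\sum_{x,a}\hat p(x)\pi(a|x)\big(\tilde m(x,a)-m(x,a)\big),\\
T_3&=\Phi_{\epsilon_x}(\hat p,l_\pi+g_\pi)-\Phi_{\epsilon_x}(\hat p,l_\pi)-\hat pg_\pi.
\end{aligned}
$$

*The term $T_1$.* The tail bound of Lemma A.1 holds for any finite space and radius. Applying it to $\mathcal X$ and $l_\pi$ gives $|T_1|\le4\sqrt{3t/n}$, except with probability $2e^{-3t}$.

For the other two terms, condition on a sequence $(X_i,A_i)_{i\le n}$ for which $\mathcal E$ holds. The samples of different pairs are then independent.

*The term $T_2$.* By (A.1) and $\sum_x\sqrt{\hat p(x)}\le\sqrt S$,
$$
\sum_{x,a}\frac{\hat p(x)\pi(a|x)}{\sqrt{N_{x,a}}}\le2\sqrt{\frac SM},\qquad\sum_{x,a}\frac{\hat p(x)^2\pi(a|x)^2}{N_{x,a}}\le\frac4M. \tag{A.2}
$$
Lemma A.2 now shows that, except with probability $2e^{-3t}$,
$$
|T_2|\lesssim\min\left\{\rho,\sqrt{\frac{\rho S}{ML}}\right\}+\sqrt{\frac tM}+F,\qquad F=\sqrt{\frac{\rho te^{L/2}}M}.
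$$

We claim that $F\lesssim B(t)$. If $t\ge S$, then $e^L\le e+1$, so $F\lesssim\sqrt{t/M}$. If $t<S$, then $te^L=et+S\le4S$. Using $e^{L/2}\ge L$ and $M\ge S$, we obtain both
$$
F\le2\sqrt{\frac{\rho S}{ML}}\qquad\text{and}\qquad F\le\rho+\frac{te^{L/2}}M\le\rho+\frac{2\sqrt{tS}}M\le\rho+2\sqrt{\frac tM}.
$$
This proves the claim. Thus, for any parameter $t\ge1$ in Algorithm 1,
$$
\mathbb P\big(\mathcal E\cap\{|T_1|+|T_2|>CB(t)\}\big)\le4e^{-3t}. \tag{A.3}
$$

*The term $T_3$.* The primal form of (2.2) gives $|T_3|\le\max_{Q\in\mathcal U(\epsilon_x;\hat p)}|Qg_\pi-\hat pg_\pi|$. By Lemma A.1 and (A.1), each $g_\pi(x)$ has mean at most $3\sqrt{2/(n\mu)}$ in absolute value and variance proxy $1/(2n\mu)$. Hence
$$
\mathbb P\big(|g_\pi(x)|>6u/\sqrt{n\mu}\big)\le2e^{-u^2},\qquad u\ge1. \tag{A.4}
$$
Apply Lemma A.3 with $P=\hat p$, $b=2$, and $3t$ in place of $t$. Since $\Gamma(3t)\le\sqrt3\,\Gamma(t)$, we get $|T_3|\lesssim\Gamma(t)/\sqrt{n\mu}$, except with probability $8e^{-3t}$.

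The total failure probability is at most $\delta/2+12\delta^3\le\delta$. ∎

### A.2 Proof of Theorem 4.2

We use a standard reduction to testing between two priors.

**Lemma A.4.** Let $\mathbb P_0,\mathbb P_1$ be the laws of the data under two priors on instances, and let $t=\log(1/\delta)$. Suppose that, for some $v$ and $\gamma>0$,

1. $V(\pi)\le v-\gamma$ with probability at least $1-\delta$ under prior $0$;
2. $V(\pi)\ge v+\gamma$ with probability at least $3/4$ under prior $1$;
3. $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le t/10$.

Then for every test $\psi\in\{0,1\}$, there is either an instance with $V(\pi)\le v-\gamma$ and $\mathbb P(\psi=1)>\delta$, or an instance with $V(\pi)\ge v+\gamma$ and $\mathbb P(\psi=0)>\delta$.

**Proof of Theorem 4.2.** Taking $\psi=\mathbf 1\{T\ge v\}$ in Lemma A.4 gives an instance with $\mathbb P(|T-V(\pi)|\ge\gamma)>\delta$. It therefore suffices, for each of the three terms of $R(t)$, to construct priors with $\gamma$ at least a constant multiple of that term.

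In all constructions, $\pi_0(\pi(x)|x)=\mu_\pi$, and the remaining probability is spread equally over the other actions. Those actions have fixed costs and fixed outcome distributions.

Choose $\zeta_0,\zeta_1\in\Xi$ with $q=\epsilon_c/c(\zeta_0,\zeta_1)<1$. At the pair $(x,\pi(x))$, let the cost function be $\mathbf 1\{\xi=\zeta_1\}$. Let the outcome be $\zeta_0$ with probability $\theta_x$ and $\zeta_1$ otherwise. The adversary can move mass $\min\{\theta_x,q\}$ to $\zeta_1$ and no more, so
$$
V(\pi)=1-\min_{Q\in\mathcal U(\epsilon_x;p)}\sum_xQ(x)(\theta_x-q)_+. \tag{A.5}
$$

*Step 1: the term $\sqrt{t/M}$.* Choose a pair with $q\le1/2$, which exists by hypothesis, and let $p$ be uniform. Let $h=\sqrt{t/(64M)}\le1/4$. Take $\theta\equiv3/4$ under prior $0$ and $\theta\equiv3/4-h$ under prior $1$.

By (A.5), the value under prior $1$ is larger by $h$. The $\chi^2$ divergence of $\mathrm{Ber}(3/4-h)$ from $\mathrm{Ber}(3/4)$ is $16h^2/3$. Hence $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le16Mh^2/3=t/12$, and we may take $\gamma=h/2$.

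*Step 2: the term $\Gamma(t)/\sqrt{n\mu}$.* Use the same pair. Let $j$ attain $\Gamma(t)$, let $J$ attain $\kappa=\kappa_j$, and let $J'$ be the corresponding set of $\kappa$ destinations. Set
$$
p(x)=\mu_x+(1-S\mu_x)\mathbf 1\{x\in J\}/|J|.
$$
Then $p\ge1/(2j)$ on $J$ and $p=\mu_x$ on $J'$.

Let $h^2=(t+\log\kappa)/(128n\mu)$, so that $h\le1/4$ by (2.1). Under prior $0$, take $\theta\equiv3/4$. Under prior $1$, lower $\theta_z$ by $h$ at one uniformly random $z\in J'$. The adversary can move mass $1/(2j)$ from a point of $J$ to $z$ at cost at most $\epsilon_x/2$. The value therefore increases by at least $h/(2j)$.

The one-observation likelihood ratios have the form $1+g_z$, where the functions $g_z$ have mean zero, second moment $16\mu h^2/3$, and disjoint supports. With $a=1/24$, this gives
$$
1+\chi^2(\mathbb P_1\|\mathbb P_0)=1+\frac{(1+16\mu h^2/3)^n-1}{\kappa}\le1+\frac{e^{at}\kappa^a-1}\kappa\le e^{at}+a\le e^{2at}.
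$$
The middle inequality uses $\kappa^a\le\kappa$ and $\kappa^a-1\le a\kappa$. Thus $\mathrm{KL}\le\log(1+\chi^2)\le t/12$, and we may take $\gamma=h/(4j)\asymp\Gamma(t)/\sqrt{n\mu}$.

*Step 3: priors for the middle term.* Let $w_0(z)=a_0(\sin z/z)^4$ be normalized to a probability density on $\mathbb R$. Then $a_0<1/2$ and the second moment is $3/4$. The characteristic function $\hat w_0$ is a multiple of the fourfold convolution of $\mathbf 1_{[-1,1]}$, so it is nonnegative and vanishes outside $[-4,4]$. Hence
$$
w_1(z)=w_0(z)(1+\cos5z)
$$
is also a probability density, and $w_1\le2w_0$.

Write $\mathbb E_i$ for expectation when $Z\sim w_i$. For a constant $a_1>0$, we have $|z|=a_1\int(1-\cos\tau z)\tau^{-2}d\tau$. Fubini's theorem gives
$$
\mathbb E_1|Z|-\mathbb E_0|Z|=-\frac{a_1}2\int\frac{\hat w_0(\tau-5)+\hat w_0(\tau+5)}{\tau^2}\,d\tau<0.
$$
Both densities are even. We may therefore define universal constants $\alpha$ and $\eta\in(0,1/10)$ by $\mathbb E_0Z_+=\alpha$ and $\mathbb E_1Z_+=\alpha-10\eta$. Put $c_0=\eta^4/12$ and $c_1=\eta/12$.

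The middle term of $R(t)$ is at most $\sqrt{S/M}\le1/\sqrt{n\mu}$. If $t\ge c_0S$, Step 1 already covers it. If $\omega\ge c_0$, Step 2 covers it, because $\Gamma(t)\ge\omega/2$. We may thus assume
$$
t<c_0S,\qquad\omega<c_0. \tag{A.6}
$$

Choose a pair with $\bar q=\rho$, and let $p$ be uniform. Put $L=\log(e+S/t)$ and $N=M/S$, so that $N\ge n\mu\ge L$. Write $q=\sin^2\phi$ with $\phi$ acute, and define
$$
s=c_1\min\{\sqrt\rho,\ 1/\sqrt{NL}\},\qquad h=s\sin2\phi,\qquad\theta(z)=\sin^2(\phi+sz).
$$
Since $h\ge s\sqrt\rho$, the number $h$ is at least $c_1$ times the middle term. Under prior $i$, let $\theta_x=\theta(Z_x)$, where the $Z_x$ are independent with density $w_i$.

*Step 4: separation of the values.* Taylor's theorem gives $|\theta(z)-q-hz|\le s^2z^2\le c_1hz^2$. Setting $G(x)=(\theta_x-q)_+/h$, we obtain
$$
|G(x)-(Z_x)_+|\le c_1Z_x^2,\qquad V(\pi)=1-h\min_{Q\in\mathcal U(\epsilon_x;p)}QG.
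$$

Consider prior $1$. We have $\mathbb E_1Z^2\le3/2$, and $S>12/\eta^2$ by (A.6). By Chebyshev's and Markov's inequalities, each of the events
$$
\frac1S\sum_x(Z_x)_+\le\alpha-9\eta,\qquad\frac1S\sum_xZ_x^2\le12
$$
has probability at least $7/8$. On their intersection, $\min_QQG\le pG\le\alpha-8\eta$.

Consider prior $0$, and let $G'=\min\{G,1/\eta\}$. Since $(z-1/\eta)_+\le\eta z^2/4$, we have $\mathbb E_0G'(x)\ge\alpha-2\eta$. By Hoeffding's inequality and (A.6), $pG'\ge\alpha-3\eta$ except with probability $e^{-2S\eta^4}\le\delta$. At most mass $\omega$ can be moved, so on this event every feasible $Q$ satisfies
$$
QG\ge QG'\ge pG'-\omega/\eta\ge\alpha-4\eta.
$$
Conditions 1 and 2 of Lemma A.4 hold with $v=1-h(\alpha-6\eta)$ and $\gamma=2\eta h$.

*Step 5: the divergence.* The sequence $(X_i,A_i)$ has the same law under both priors. Given this sequence, the outcomes at different contexts are independent.

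Suppose $(x,\pi(x))$ is observed $k$ times, and let $\nu_0,\nu_1$ be the two laws of its outcome string. Since $\nu_1\le2\nu_0$,
$$
\mathrm{KL}(\nu_1\|\nu_0)\le\chi^2(\nu_1\|\nu_0)\le\|\nu_1-\nu_0\|_1\le\sum_{b=0}^k\binom kb\left|\int w_0(z)e^{5\mathrm iz}\theta(z)^b(1-\theta(z))^{k-b}dz\right|.
$$
Each integrand is entire and is $\mathcal O(|z|^{-4})$ in any horizontal strip. We may therefore shift the contour to $\mathbb R+\mathrm i\beta$, where $\beta=7L$. On this line,
$$
|e^{5\mathrm iz}|=e^{-5\beta},\qquad|\theta(z)|+|1-\theta(z)|=\cosh(2s\beta),\qquad\int|w_0|\le a_0e^{4\beta}\int_{\mathbb R}\frac{du}{(1+u^2)^2}\le e^{4\beta}.
$$
Hence $\mathrm{KL}(\nu_1\|\nu_0)\le e^{-7L}\cosh^k(2s\beta)$.

Since $s\beta\le\sqrt{L/N}\le1$, we have $\cosh(2s\beta)\le1+3L/N$. The count $k$ is binomial with mean $N$, so $\mathbb E(1+3L/N)^k\le e^{3L}$. Summing over contexts and using $Se^{-L}\le t$ and $L\ge1$ gives
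$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Se^{-4L}\le te^{-3}\le t/10.
$$
This verifies condition 3. ∎

### A.3 Proof of Theorem 3.1

For part i), use the decomposition of Appendix A.1 with $\hat m$ in place of $\tilde m$. The terms $T_1$ and $T_3$ are unchanged. By Lemma A.1 and (A.2), $T_2$ has conditional mean at most $\min\{3\rho,8\sqrt{\rho S/M}\}$ in absolute value and variance proxy $1/M$. The same union bound gives the result.

For part ii), use the instance (A.5) with $\bar q=\rho$, uniform $p$, and $\theta\equiv q$. Then $V(\pi)=1$. Let $N=M/S$, and condition on contexts and actions for which $\mathcal E$ holds. The counts $N_x=N_{x,\pi(x)}$ lie in $[N/2,2N]$.

Since $\rho N\ge C$, the Berry–Esseen theorem shows that each of the independent events
$$
\hat\theta_x-q\ge\sqrt{q(1-q)/N_x}
$$
has probability at least $1/10$, where $\hat\theta_x$ is the empirical frequency of $\zeta_0$. By Hoeffding's inequality, at least $S/20$ of them occur, except with probability $e^{-S/200}$.

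The corresponding contexts have $\hat p$-mass at least $1/40$. They have mass at least $1/40-\omega\ge1/80$ under every $Q\in\mathcal U(\epsilon_x;\hat p)$. At each of them, $\hat\theta_x-q\ge\sqrt{\rho/(4N)}$. The empirical version of (A.5) gives $1-\hat V(\pi)\ge\sqrt{\rho/N}/160$. ∎

## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 2.3

Write $\epsilon=\epsilon_c$. As a function of $\lambda$, $f_\lambda(\xi)$ is convex, piecewise linear, nonincreasing and eventually constant. Hence $d_\lambda(\xi)$ is nonnegative, nonincreasing and eventually zero. It equals $c(\xi,\zeta)$ for some maximizer $\zeta$ in (2.2). Comparing this maximizer with $\xi$ gives $\lambda d_\lambda(\xi)\le f(\zeta)-f(\xi)\le1$. Consequently $\lambda D_\lambda\le1$, and $\bar q_\lambda\le\rho$ for $\lambda<\bar\lambda$.

The convex function $F(\lambda)=\epsilon\lambda+Pf_\lambda$ has right derivative $\epsilon-Pd_\lambda$, which is nonnegative for $\lambda\ge\bar\lambda$. Therefore
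$$
\min F=F(\bar\lambda)-\int_0^{\bar\lambda}(\epsilon-Pd_\lambda)_+\,d\lambda=Pf_{\bar\lambda}+\int_0^{\bar\lambda}\min\{Pd_\lambda,\epsilon\}\,d\lambda,
$$
which is (2.4).

To prove (2.5), split the range of integration. Where $q_\lambda\le1/2$, we have $\lambda\le1/D_\lambda=q_\lambda/\epsilon\le\rho/\epsilon$. The two integrands there are $\sqrt{\epsilon D_\lambda}\le\sqrt{\epsilon/\lambda}$ and $\epsilon$, so they contribute at most $2\sqrt\rho$ and $\rho$.

Where $q_\lambda>1/2$, we have $D_\lambda<2\epsilon$ and $\lambda<1/\epsilon$. These values contribute at most $2\sqrt\rho$ and $2\rho$. ∎

### B.2 Proof of Lemma A.1

We will use the identity
$$
\min\{\theta,q\}=\theta+q-1+\min\{1-\theta,1-q\}. \tag{B.1}
$$
Let $\hat\theta$ be the average of $N$ i.i.d. variables in $[0,1]$ with mean $\theta$. We claim that
$$
\big|\mathbb E\min\{\hat\theta,q\}-\min\{\theta,q\}\big|\le\min\big\{\bar q,\sqrt{\bar q/N}\big\}.
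$$
By (B.1), we may assume $q\le1/2$. The bound $q$ and the case $\theta=0$ are immediate. For $\theta>0$, concavity gives
$$
|\min\{\hat\theta,q\}-\min\{\theta,q\}|\le|\hat\theta-\theta|\min\{1,q/\theta\}.
$$
Since $\mathbb E|\hat\theta-\theta|\le\sqrt{\theta/N}$, the claim follows. Integrating it with Lemma 2.3 gives the bias bound.

Each $f_\lambda$ takes values in $[0,1]$. By (2.2), changing one observation changes $\hat m$ by at most $1/N$. The bounded differences inequality, in its moment generating function form, gives variance proxy $1/(4N)$. The tail bound follows because $3+u/\sqrt2\le4u$ for $u\ge1$. ∎

### B.3 Proof of Lemma A.2

Let $\|\cdot\|$ be the supremum norm on $[0,1]$. We use two classical results (see DeVore and Lorentz, 1993).

- *Jackson–Favard theorem.* An $\ell$-Lipschitz function on the unit circle, parametrized by angle, is within $2\ell/K$ of a trigonometric polynomial of degree at most $K$, for every $K\ge1$.
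- *Bernstein's lemma.* If $\deg r\le K$, $z\in\mathbb C$, and $\beta\ge0$ satisfies $\cosh\beta=|z|+|1-z|$, then $|r(z)|\le e^{K\beta}\|r\|$.

The next lemma compares the unbiased and plug-in estimators of a polynomial. Related coefficient bounds for binomial and Poisson data appear in Vinayak et al. (2019) and Han and Shiragur (2021).

**Lemma B.1.** Let $z\in[0,1]^N$ have average $x$, let $\deg r\le K$ with $1\le K\le N$, and put $a=e^3K^2/N$. Then
$$
|U[r](z)-r(x)|\le ae^a\|r\|.
$$

**Proof.** Write $r(\theta)=\sum_kb_k(\theta-x)^k$. Expanding the products shows that $U[(\cdot-x)^k](z)=u_k(z-x\mathbf 1)$. Since $u_1(z-x\mathbf 1)=0$,
$$
U[r](z)-r(x)=\sum_{k=2}^Kb_k\,u_k(z-x\mathbf 1).
$$
Let $v=x(1-x)$, so that $\sum_i(z_i-x)^2\le Nv$. If $v=0$, the sum above vanishes. Assume $v>0$.

For complex $w$, we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. As $\sum_i(z_i-x)=0$, it follows that
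$$
\Big|\prod_i\big(1+w(z_i-x)\big)\Big|\le e^{Nv|w|^2/2}.
$$
The coefficient of $w^k$ in this product is $\binom Nku_k(z-x\mathbf 1)$. Cauchy's estimate on $|w|^2=k/(Nv)$ and the bound $\binom Nk\ge(N/k)^k$ give
$$
|u_k(z-x\mathbf 1)|\le(ekv/N)^{k/2}.
$$

Next, $|x+w|\le x+\operatorname{Re}w+|w|^2/(2x)$. Adding the corresponding bound for $|1-x-w|$ gives
$$
|x+w|+|1-x-w|\le1+\frac{|w|^2}{2v}\le\cosh\frac{|w|}{\sqrt v}.
$$
By Bernstein's lemma, $|r(x+w)|\le e^{K|w|/\sqrt v}\|r\|$. Cauchy's estimate on $|w|=k\sqrt v/K$ then gives $|b_k|\le(eK/(k\sqrt v))^k\|r\|$.

Multiplying the two bounds and applying the Cauchy–Schwarz inequality,
$$
|U[r](z)-r(x)|\le\|r\|\sum_{k\ge2}(a/k)^{k/2}\le\frac{a\|r\|}{\sqrt2}\sum_{i\ge0}2^{-i/2}\sqrt{\frac{(2a)^i}{i!}}\le ae^a\|r\|.\qquad∎
$$

**Proof of Lemma A.2.** The function $\phi\mapsto\min\{\sin^2(\phi/2),q\}$ is even and $\sqrt q$-Lipschitz. Its trigonometric approximant can be taken even, and it is then an algebraic polynomial of degree at most $K$ in $\sin^2(\phi/2)$. Also, the zero polynomial approximates $\min\{\cdot,q\}$ within $q$. Together with (B.1), this gives
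$$
\|r_{q,K}-\min\{\cdot,q\}\|\le\min\{\bar q,\ 2\sqrt{\bar q}/K\},\qquad K\ge1. \tag{B.2}
$$
The degree chosen in Algorithm 1 satisfies $K\le N$, because $L\le N$. By unbiasedness of $U$ and Lemma 2.3,
$$
|\mathbb E\tilde m-m|\le\min\{3\rho,\ 8\sqrt\rho/K\}.
$$
Since $K\ge\sqrt{NL}/20$, this is the required bias bound.

For the variance proxy, write
$$
r_{q,K}=r_{q,1}+\sum_{i=1}^{\log_2K}\big(r_{q,2^i}-r_{q,2^{i-1}}\big).
$$
The $i$th summand has degree at most $2^i$ and norm at most $6\sqrt{\bar q}\,2^{-i}$. For the linear polynomial $r_{q,1}$, the unbiased and plug-in estimators agree. If the sum is nonempty, then $K<\sqrt{NL}/10$, so $e^3K^2/N\le0.21L$.

Lemma B.1 and (B.2) now give, for every $z\in[0,1]^N$ with average $x$,
$$
\big|U[r_{q,K}](z)-\min\{x,q\}\big|\lesssim\sqrt{\frac{\bar q}N}\left(\frac1{\sqrt L}+\sqrt L\,e^{0.21L}\right)\lesssim\sqrt{\frac{\bar q}N}\,e^{L/4}.
$$
By Lemma 2.3, $|\tilde m-\hat m|\lesssim e^{L/4}\sqrt{\rho/N}$ for every sample. Hoeffding's lemma shows that $\tilde m-\hat m$ has variance proxy $C\rho e^{L/2}/N$.

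By the Cauchy–Schwarz inequality, a sum of two possibly dependent variables with proxies $v_1,v_2$ has proxy $2(v_1+v_2)$. Lemma A.1 completes the proof. ∎

### B.4 Proof of Lemma A.3

For $j\ge1$, form a graph on $\mathcal X$ by joining distinct $x,z$ when $c(x,z)\le j\epsilon_x$. Every vertex has at most $\kappa_j$ neighbors. If $n_j$ is the number of non-isolated vertices, then
$$
\kappa_j\ge\min\{j,n_j/2\}. \tag{B.3}
$$
To see this, two-color a spanning forest of the non-isolated vertices. Choose $j$ vertices from the larger color class, or the whole class if it has fewer. Let $J$ contain one forest neighbor of each chosen vertex. Then $|J|\le j$ and no chosen vertex lies in $J$, which proves (B.3).

Let $i_0$ be the least $i\ge0$ with $\kappa_{2^i}\ge1$. For $i\ge i_0$, put $j=2^i$ and
$$
\tau_i=\sqrt{t+2\log\kappa_j+i-i_0}.
$$
Let $H_i(x)$ be the maximum of $E$ over $x$ and its neighbors in the graph for $j$, with $H_i(x)=0$ if $x$ is isolated. We claim that
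$$
\sum_xP(x)\big(H_i(x)-\sigma\tau_i\big)_+\le\sigma/j \tag{B.4}
$$
except with probability $2b\kappa_j^2e^{-\tau_i^2}$.

If $\kappa_j\ge j$, then
$$
\mathbb E\big(H_i(x)-\sigma\tau_i\big)_+\le(\kappa_j+1)b\sigma\int_{\tau_i}^\infty e^{-u^2}du\le\kappa_jb\sigma e^{-\tau_i^2},
$$
and Markov's inequality proves the claim.

If $\kappa_j<j$, then $n_j\le2\kappa_j$ by (B.3). A union bound over the non-isolated vertices shows that the left side of (B.4) is zero, except with probability $2\kappa_jbe^{-\tau_i^2}$. This proves the claim in the second case.

Summing over $i$, we see that (B.4) holds for all $i\ge i_0$, except with probability $2be^{-t}/(1-e^{-1})\le4be^{-t}$. Work on this event.

Take any coupling of $P$ and $Q$ with cost at most $\epsilon_x$. Assign each pair $x\ne z$ to the least $i\ge0$ with $c(x,z)\le2^i\epsilon_x$. This index is at least $i_0$. Let $a_i$ be the total mass of the pairs assigned to $i$. For $i\ge1$, these pairs cost more than $2^{i-1}\epsilon_x$. Since the total mass is at most $1$, we get $\sum_i2^ia_i\le3$.

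A pair assigned to $i$ satisfies $|g(z)-g(x)|\le2H_i(x)$. By (B.4),
$$
|Qg-Pg|\le2\sigma\sum_{i\ge i_0}\big(a_i\tau_i+2^{-i}\big).
$$
Finally, $2^{-i_0}\le\Gamma(t)$ because $t\ge1$, and
$$
2^{-i}\tau_i\le\sqrt2\,\Gamma(t)+2^{-i}\sqrt{i-i_0}\le2\Gamma(t).
$$
Hence $|Qg-Pg|\le2\sigma(6+2)\Gamma(t)=16\sigma\Gamma(t)$. ∎

### B.5 Proof of Lemma A.4

If the conclusion fails, then $\mathbb P_0(\psi=1)\le2\delta$ and $\mathbb P_1(\psi=1)\ge\frac34(1-\delta)\ge\frac12$. The data processing inequality gives
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\frac12\log\frac1{2\delta}-\log2=\frac12\log\frac1{8\delta}\ge\frac t8,
$$
where the last step uses $\delta\le1/16$. This contradicts condition 3. ∎

## C Proofs for Off-Policy Learning

### C.1 Proof of Theorem 5.1

For part i), use the decomposition of Appendix A.1 for each $\pi\in\Pi$. By (A.3), the probability that $\mathcal E$ holds and $|T_1|+|T_2|>CB(t_\Pi)$ for some $\pi$ is at most $4|\Pi|e^{-3t_\Pi}\le4\delta^3$.

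To handle $T_3$, condition as before and put
$$
E(x)=\max_{\pi\in\Pi}|g_\pi(x)|\le\max_a|\hat m(x,a)-m(x,a)|.
$$
By (A.4) and a union bound over policies or over actions, Lemma A.3 applies with $\sigma=6/\sqrt{n\mu}$ and $b=2\min\{|\Pi|,|\mathcal A|\}$. Using it at level $3t'$ gives $|T_3|\lesssim\Gamma(t')/\sqrt{n\mu}$ for all $\pi\in\Pi$, except with probability $8\delta^3$.

Thus, with probability at least $1-\delta$,
$$
\Delta:=\max_{\pi\in\Pi}|\tilde V(\pi)-V(\pi)|\lesssim B(t_\Pi)+\Gamma(t')/\sqrt{n\mu}.
$$
Part i) follows from $|\tilde V(\tilde\pi)-V^*|\le\Delta$ and $V(\tilde\pi)-V^*\le2\Delta$.

For part ii), write $\Pi=\{\pi,\pi'\}$. Appendix A.2 provides priors for $\pi$ that satisfy Lemma A.4 with $\gamma\gtrsim R(\log(1/\delta))$. The threshold $v$ lies between two attained values of $V(\pi)$, so $v\in[0,1]$.

Set $y_{x,\pi'(x)}\equiv v$ for all $x$. This changes neither $V(\pi)$ nor the law of the data, and it gives $V(\pi')=v$. Let $\psi=1$ when the learner outputs $\pi'$. In either alternative of Lemma A.4, the learner has regret at least $\gamma$ with probability greater than $\delta$. ∎
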